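# Extracting Entailment from an Ideal Language Model When Speakers' Goals Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Merrill, Warstadt, and Linzen argued that text probabilities encode entailment because speakers are truthful and informative. An erratum showed that their test confuses entailment with near contradiction. We give an exact test that needs neither truthfulness nor informativeness. Each speaker chooses sentences by softmax, with an arbitrary utility for the proposition conveyed so far, individual costs, and a discount factor below one. The language may be countably infinite. We assume that texts have finite expected length and that each failure of entailment matters to some speakers, a condition we show is necessary. Entailment is then equivalent to two explicit equations in expected sentence counts. When costs are shared, these use only 4-grams, and trigrams provably do not suffice. For myopic speakers with known shared costs and stopping probabilities bounded below, we determine the exponent of the sample complexity up to a constant factor, independently of the size of the language. Without discounting, extraction can be impossible.

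## 1 Introduction

A language model (LM) observes what people write, but not what they believe or why they write it. Bender and Koller (2020) conclude that meaning cannot be learned from such data. Merrill et al. (2022) reply that an author's communicative goals leave traces of meaning in the text. For *Gricean* speakers, who trade informativeness against cost, they proposed that a sentence $x$ entails a sentence $y$ exactly when

$$\frac{p(xy)}{p(x\#)}=\frac{p(yy)}{p(y\#)},\tag{1}$$

where $\#$ ends a text. Benjamin Spector and Emmanuel Chemla later noticed that (1) can also hold when $y$ nearly contradicts $x$. The resulting erratum asks whether form can separate the two cases.

A deeper difficulty would survive any repair made for Gricean speakers alone. Authors also persuade, lie, and pursue narrow questions, and a learner is not told which author is doing what. Indeed, Merrill et al. (2024) find that (1) predicts entailment in real LMs with the opposite sign to the one expected. Merrill et al. (2022) conjectured that any reasonable speaker model admits some test. But their general existence theorem fixes the speaker model in advance, and it takes as a hypothesis that different entailment relations yield different text distributions. This leaves the central question open: **can semantics be recovered from text when the pragmatics is unknown?**

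We show that it can, for a broad class of utility-driven speakers. Let $N(v)$ be the expected number of occurrences of the sentence sequence $v$ in a text. Our main tool is

$$\Delta=N(xxxy)-2N(xxyx)+N(xyxx).$$

This is a sum of squares over speakers and contexts, so speakers with opposite goals cannot cancel each other. In the simplest case, myopic speakers of a finite language noisily maximize arbitrary real utilities. Then $\Delta=0$ exactly when adding $y$ to $x$ makes no difference to anyone's utility (Theorem 1).

Our main result, Theorem 2, treats softmax speakers who may plan ahead with a discount, obey hard constraints such as truthfulness, and speak an infinite language. If texts have finite expected length and every failure of entailment matters to some speakers, then two equations characterize entailment. The equations are the same for all such populations. For myopic speakers with shared costs, they are $\Delta=0$ and the count version of (1). Thus $\Delta$ removes exactly the false positives of that test.

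We then ask how much text is required. For myopic speakers with known shared costs and stopping probabilities bounded below, detecting a margin $\delta$ takes $\delta^{-\Theta(1+\kappa)}$ texts, where $\kappa$ is the odds of stopping against repeating $y$ (Theorem 3). Trigram counts never give a test valid for all our populations, even with shared costs (Theorem 4). Finally, we extend the method to two models of redundant speech and show that it fails without rationality or without discounting (§7).

Existing negative results concern other questions: emulating context-dependent semantics from assertions (Merrill et al., 2021), and decoding the intention behind an individual utterance (Cheng and Cotterell, 2026). Our framework, and the use of repetition to cancel costs, come from Merrill et al. (2022). Our speakers are dynamic logit agents (Rust, 1987) whose state is the common ground (Stalnaker, 1978). Inverting choice probabilities is classical when states are observed (Hotz and Miller, 1993; Berry et al., 2013; Cao et al., 2021), and Dobronyi et al. (2021) use moment positivity to handle unobserved heterogeneity. In our problem both the agent and the state are hidden, and the structure of the state space is what must be recovered.

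## 2 Definitions

### 2.1 Sentences and Propositions

Let $\mathcal X$ be a countable set of sentences and $\mathcal W$ a set of worlds. Each sentence $u$ denotes a set $⟦u⟧\subseteq\mathcal W$. A text $z\in\mathcal X^*$ denotes the intersection $⟦z⟧$ of its sentences' denotations. A *proposition* is a set of the form $⟦z⟧$, so there are countably many. A text $x$ *entails* a sentence $y$ if $⟦x⟧\subseteq⟦y⟧$.

We abbreviate $S\cap⟦u⟧$ as $Su$. Note that $Suy=Syu$ and $Syy=Sy$. The propositions contained in $⟦x⟧$ are exactly those of the form $⟦zx⟧$.

### 2.2 Speakers and Counts

After saying $z$, a speaker $\theta$ draws its next symbol from a distribution $p_\theta(\cdot\mid⟦z⟧)$ on $\mathcal X\cup\{\#\}$. It stops at $\#$. We write $p_\theta(z)$ for the probability that its output begins with $z$.

A *population* is any probability distribution over speakers who share the same denotations, with all speaker parameters measurable. Its *ideal LM* is $p(z)=\mathbb E_\theta\,p_\theta(z)$. **We assume throughout that the expected text length is finite.** The counts

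$$N(v)=\sum_{z\in\mathcal X^*}p(zv)$$

are then finite, and the ideal LM determines them.

In §§3–4, $x$ is a nonempty text, $y$ is a sentence, and $a$ is any sentence known to be entailed by $x$. Define

$$\Delta(x,y)=N(xaay)-2N(xaya)+N(xyaa).$$

**Example** Let $x=$ `I have two cats` and $y=$ `I have a cat`. We may take $a=x$, which requires no semantic knowledge. For a longer premise we may take its last sentence. A known contentless filler also works and avoids repeating the premise.

## 3 Myopic Speakers of Finite Languages

We first illustrate the method in a simple setting. The following identity holds for every population.

**Lemma 1** *Writing $S=⟦zx⟧$ and omitting terms of probability zero,*

$$\Delta(x,y)=\mathbb E_\theta\sum_z p_\theta(zxy)\,\big(p_\theta(a\mid S)-p_\theta(a\mid Sy)\big)^2 .$$

*Proof.* Saying $a$ changes neither $S$ nor $Sy$. Hence
$$p_\theta(zx\,a^i\,y\,a^j)=p_\theta(zxy)\,p_\theta(a\mid S)^i\,p_\theta(a\mid Sy)^j.$$
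Combine the three cases with $i+j=2$, sum over $z$, and average over $\theta$. ∎

So $\Delta=0$ says that uttering $y$ never changes anyone's chance of being redundant. This is informative because a speaker is less redundant when there is more worth saying.

**Definition 1** A *random-utility speaker* has a real utility $U$ on propositions and a cost function $c$. At $S$ it picks the symbol $u$ maximizing $U(Su)-U(S)-c(u)+\xi_u$, where $S\#=S$. The noise vector $\xi$ is drawn afresh at each step from a fixed, everywhere positive density. Utilities, costs, and densities may all vary across speakers.

**Theorem 1** *Let $\mathcal X$ be finite. For any population of random-utility speakers, $\Delta(x,y)=0$ if and only if almost every speaker has $U(Sy)=U(S)$ for all propositions $S\subseteq⟦x⟧$.*

*Proof.* Let $g_S(u)=U(Su)-U(S)$ and $d(S)=g_S(y)$. Since $Suy=Syu$,

$$g_{Sy}(u)=g_S(u)+d(Su)-d(S).$$

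If $d$ vanishes on the propositions inside $⟦x⟧$, then $g_{Sy}=g_S$ there, and Lemma 1 gives $\Delta=0$.

Conversely, let $\Delta=0$. Every text has positive probability, so almost every speaker has $p_\theta(a\mid S)=p_\theta(a\mid Sy)$ for all $S\subseteq⟦x⟧$. Suppose the maximum of $d$ over these propositions is positive and is attained at $S$. Then $g_{Sy}\le g_S$, with equality at $a$ and strict inequality at $y$. Because the noise density is positive, $p_\theta(a\mid Sy)>p_\theta(a\mid S)$, a contradiction. A negative minimum is excluded in the same way. ∎

### 3.1 Discussion

This argument needs a maximum to exist, which can fail in an infinite language. It also needs finite utilities, which excludes strictly truthful speakers, and it ignores planning. We now remove all three restrictions for softmax choice.

## 4 Rational Speakers

### 4.1 Definition

**Definition 2** A *rational speaker* has:

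- a utility $U$ from propositions to $\mathbb R\cup\{-\infty\}$, with $U(\mathcal W)$ finite and $U(Su)=-\infty$ whenever $U(S)=-\infty$;
- real costs $c$ on $\mathcal X\cup\{\#\}$, which we express as weights $q(u)=e^{-c(u)}$;
- a discount factor $\beta\in[0,1)$.

Call $S$ *live* if $U(S)$ is finite. At a live $S$, the speaker's choice probabilities are

$$p_\theta(u\mid S)=q(u)\,e^{U(Su)-U(S)+\beta V(Su)-V(S)},\qquad p_\theta(\#\mid S)=q(\#)\,e^{-V(S)}.\tag{2}$$

Here the speaker's *value function* $V$ is a real function that makes these probabilities sum to one. We set $V=0$ on propositions that are not live. The speaker is *myopic* if $\beta=0$.

In words, a sentence is scored by its gain in utility, minus its cost, plus the discounted value of continuing. All of $U$, $q$, and $\beta$ may vary arbitrarily across the population.

**Example** Let $\mathcal W$ be countable, let $\pi$ be a listener's positive prior, and let $\alpha>0$. Whenever (2) can be normalized, Definition 2 includes:

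- *Gricean speakers with a literal listener* (Goodman and Frank, 2016), as in the experiments and erratum of Merrill et al. (2022). A speaker who believes $w$ has $U(S)=-\alpha\log\pi(S)$ if $w\in S$, and $U(S)=-\infty$ otherwise.
- *Speakers with a question under discussion* (Kao et al., 2014), an extension posed by Merrill et al. (2022). They have $U(S)=\alpha\log\pi(Q\mid S)$, where $Q$ is the true answer, and $U(S)=-\infty$ if $S$ excludes $Q$.
- *Liars and persuaders*, whose utility grows with the listener's credence in some claim, true or not.

If nobody cares about a distinction, text cannot reveal it. We make this precise.

**Definition 3** The sentence $y$ is *idle after* $x$ if almost every speaker has $U(Sy)=U(S)$ and $V(Sy)=V(S)$ for all propositions $S\subseteq⟦x⟧$. A population is *faithful* if, whenever $N(x)>0$, every sentence idle after $x$ is entailed by $x$.

Entailed sentences are always idle. For faithfulness, it suffices that each failure of entailment changes the utility of some positive fraction of speakers in some context. For instance, the Gricean population above is faithful if every world is believed with positive probability.

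**Proposition 1** *For every population of rational speakers, there are denotations and a faithful population with the same ideal LM, in which entailment is exactly the original idleness relation.*

Hence no method can recover entailment without faithfulness.

### 4.2 Results

Proofs are in Appendix B. The key step replaces the maximum in Theorem 1 with the fact that texts end.

**Lemma 2** *Consider a rational speaker that stops almost surely. Suppose $p_\theta(a\mid S)=p_\theta(a\mid Sy)$ for every $S\subseteq⟦x⟧$ with $Sy$ live. Then for every such $S$,*

$$V(Sy)=V(S)\qquad\text{and}\qquad U(Sy)\le U(S).$$

*If $U$ is real-valued and bounded, then $U(Sy)=U(S)$.*

The error in (1) arose because gains in utility for some speakers offset losses for others. By Lemma 2, $\Delta=0$ rules out all gains. One average can then rule out all losses, provided we cancel each speaker's costs. For this, define

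$$R(x,y)=\sum_{n=0}^\infty\ \sum_{j=0}^n(-1)^j\binom nj N(xya\,y^j).$$

Each inner sum turns out to be nonnegative, so $R$ is well defined in $[0,\infty]$.

**Theorem 2** *For any countable language and any population of rational speakers with finite expected text length, $y$ is idle after $x$ if and only if*

$$\Delta(x,y)=0\qquad\text{and}\qquad R(x,y)=N(xa).\tag{3}$$

*In particular, if the population is faithful and $N(x)>0$, then $x$ entails $y$ if and only if (3) holds.*

Since $x$ may be a text, the ideal LM of a faithful population determines the whole inclusion order on the propositions that are ever expressed. With shared costs, the series collapses.

**Corollary 2.1** *Suppose the population is faithful and all speakers have the same costs. For sentences $x,y$ with $N(x)>0$, $x$ entails $y$ if and only if $N(xy)>0$,*

$$N(xxxy)+N(xyxx)=2N(xxyx),\qquad\text{and}\qquad \frac{N(xy)}{N(xx)}=\frac{N(xyy)}{N(xyx)}.$$

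*For myopic speakers, the last equation is equivalent to $N(xy)/N(x\#)=N(yy)/N(y\#)$.*

In two cases a single equation suffices, even with individual costs and discounts.

**Corollary 2.2** *(a) If each speaker's utility is real-valued and bounded, then $y$ is idle after $x$ if and only if $\Delta(x,y)=0$.*

*(b) Suppose each speaker is Gricean with a literal listener, with its own $\pi$ and $\alpha$. If $N(x)>0$, then $x$ entails $y$ if and only if $N(xy)>0$ and $\Delta(x,y)=0$.*

### 4.3 Discussion

Corollary 2.2(b) separates entailment from near contradiction in the setting of the erratum's counterexample. Theorem 2 shows more: the signal does not depend on cooperation. The decoder need not know the speakers' beliefs, goals, or costs, or how many kinds of speaker there are.

The sign of the original score does depend on goals. Myopic speakers with shared costs who dislike making new commitments push the left side of (1) below the right side. In contrast, $\Delta$ is never negative.

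## 5 Decoding Entailment from Empirical Text Frequencies

The counts in Theorem 2 sum over all contexts, and evidence might be hidden in very rare ones. We now bound how well it can be hidden.

In this section $x\ne y$ are sentences and $a=x$. Call a population *regular* if its speakers are rational and myopic, share the weights $q$, and stop with probability at least $q(\#)$ at every live proposition. We write $q_x,q_y,q_\#$ for the three relevant weights and assume they are known and at most $1/12$. Scaling all weights does not change a myopic speaker, so these numerical conditions can be arranged whenever stopping probabilities are uniformly bounded below.

Let $\kappa=q_\#/q_y$, and define the *margin*

$$\mu(x,y)=\mathbb E_\theta\sum_z\big|\,p_\theta(zxy)-\kappa^{-1}p_\theta(zx\#)\,\big|.$$

It measures how differently individual speakers treat $y$ after $x$ from a redundant sentence of the same cost. It is zero exactly when $y$ is idle after $x$.

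**Theorem 3** *Fix $q_x,q_y,q_\#$ and $0<\delta\le q_xq_y/2$. Let $n^*$ be the least number of independent texts that suffices to distinguish $\mu(x,y)=0$ from $\mu(x,y)\ge\delta$, with error probability at most $1/4$, over all regular populations in all countable languages. For an absolute constant $C$,*

$$\frac14\left(\frac{q_xq_y}{\delta}\right)^{(1+\kappa)/4}\ \le\ n^*\ \le\ \frac{C}{q_x^8q_y^4}\left(\frac{8}{q_\#\delta}\right)^{8(1+\kappa)}.$$

*A test using only bigram and 4-gram frequencies achieves the upper bound.*

The proof is in Appendix C. The upper bound does not depend on the number of sentences, worlds, or speakers. When $\kappa$ is bounded, it is polynomial in $1/\delta$ and the inverse weights. When speakers are far more likely to stop than to repeat $y$, every method is expensive in the worst case.

## 6 Decoding Entailment from LMs

Theorem 3 transfers to imperfect LMs, whatever their architecture.

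**Corollary 3.1** *Let $p$ come from a regular population, and let $n$ be the number of texts used by the test in Theorem 3. If an LM $\hat p$ over complete texts satisfies $\mathrm{KL}(p\,\|\,\hat p)\le 1/(100n)$, then the test run on $n$ samples from $\hat p$ errs with probability at most $1/3$.*

*Proof.* By Pinsker's inequality, the two distributions of $n$ samples are within total variation $\sqrt{1/200}<1/12$. ∎

Merrill et al. (2022) experiment with trigram models. The next result shows that the order four in Corollary 2.1 cannot be lowered.

**Theorem 4** *There are two faithful, finite populations of myopic rational speakers over the same three sentences, with real utilities and all costs zero, such that $x$ entails $y$ in just one of them. Yet they have the same expected counts for all strings of length at most three, including strings with start and end markers.*

The proof is in Appendix D.

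## 7 Generality of Extracting Semantics

Merrill et al. (2022) ask for a test that accommodates redundant speakers. Merrill et al. (2024) propose two sources of redundancy: one sentence can make the next cheaper, and listeners can miss sentences. We treat a version of each. In these two propositions, a speaker's choices depend on more than $⟦z⟧$. Proofs for this section are in Appendix E.

**Proposition 2 (Context-dependent costs)** *Let $\mathcal X$ be finite. Suppose speakers are myopic and rational, except that their shared positive weights $q(u\mid b)$ depend on the preceding sentence $b$. Let $x,y$ be sentences with $N(x)>0$. Then almost every speaker has $U(Sy)=U(S)$ for all $S\subseteq⟦x⟧$ if and only if $N(xy)>0$,*

$$N(xxxyx)+N(xyxxx)=2N(xxyxx),\qquad\text{and}\qquad\frac{N(xy)}{N(xx)}=\frac{N(xyxy)}{N(xyxx)}.$$

For the second model, suppose the language has a known tautology $a$. A *noise-tolerant speaker* uses a vocabulary $\mathcal X_\theta\ni a$, with positive summable weights on $\mathcal X_\theta\cup\{\#\}$. Its listener misses each occurrence of a sentence independently with probability $\epsilon_\theta$. Let $\tilde z$ be the part of $z$ that is heard, and let $\tilde U(z)=\tilde U(z\#)=\mathbb E\,U(⟦\tilde z⟧)$. After $z$, the speaker picks $u$ with probability proportional to $q(u)e^{\tilde U(zu)}$.

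**Proposition 3 (Noisy listeners)** *Suppose there are constants $\epsilon<1$ and $M$ such that all speakers are noise-tolerant, with $\epsilon_\theta\le\epsilon$ and $|U(⟦z⟧)|\le M$ on $\mathcal X_\theta^*$. For sentences $x,y$, let*

$$D_k=\lim_{m\to\infty}\Big(\sum_{j=0}^{2m}(-1)^j\binom{2m}jN(x^ka^{2m-j}y\,a^j)\Big)^{1/(2m)}.$$

*Then $D_k\to0$ if and only if almost every speaker with $x,y\in\mathcal X_\theta$ has $U(⟦zxy⟧)=U(⟦zx⟧)$ for all $z\in\mathcal X_\theta^*$.*

For example, take finitely many worlds, each believed with positive probability. Give speakers the Gricean utility with common $\pi$ and $\alpha$, and let $\mathcal X_\theta$ be the sentences they believe. For consistent $x$ and $y$, the condition in Proposition 3 is then exactly entailment.

Finally, it is not enough that semantics influences speech.

**Proposition 4 (Limits)** *(a) If $\beta=1$ is allowed, then every entailment relation on a finite language arises from a faithful Gricean population with one and the same ideal LM.*

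*(b) If speakers may be arbitrary as in §2.2, then the ideal LM need not determine whether $x$ entails $y$, even when every speaker behaves differently at distinct propositions.*

The speakers in (a) normalize globally over complete texts. Thus Theorem 2 holds for all discounts below one and fails at one.

## 8 Conclusion

For discounted softmax speakers whose goals depend on what they have conveyed, and whose texts have finite expected length, an ideal LM determines exactly the entailment distinctions that matter to someone. Truthfulness and informativeness are not needed. With shared costs, this information is present in 4-gram counts and can be absent from trigram counts. It remains open how far the result extends to listeners sensitive to sentence order, and whether neural LMs estimate $\Delta$ well enough to use it.

## A Limitations

**Speaker Assumptions** All speakers share one semantics. Outside Propositions 2 and 3, they respond to a context only through its denotation. The Gricean definition of Merrill et al. (2022) also permits listeners sensitive to order or wording, and those are not covered.

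**Learnability** The tests use repetitions or fillers, which may be rare. For a long sentence $y$, the exponent $\kappa$ can be very large. We report no experiments.

**Notion of Meaning** We recover inferential relations. We make no claim about reference to objects in the world.

## B Rational Speaker Proofs

We use two facts throughout. First, every text with a live denotation has positive probability under a rational speaker. Since expected length is finite, almost every speaker stops almost surely, and therefore does so from every live proposition. Second, (2) gives

$$p_\theta(u\mid S)=q(u)\,e^{-(1-\beta)V(S)}\qquad\text{for live }S\subseteq⟦u⟧.\tag{4}$$

**Proof of Lemma 2.** Let $\mathcal D$ be the set of propositions $S\subseteq⟦x⟧$ with $Sy$ live. Every such $S$ is live. By (4) with $u=a$, and since $\beta<1$, we have $V(S)=V(Sy)$ on $\mathcal D$.

Define $h(S)=e^{U(S)-U(Sy)}$ on $\mathcal D$, and note that $h(Sy)=1$. For $S\in\mathcal D$, equation (2) and the equality of values give

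$$p_\theta(\#\mid S)=p_\theta(\#\mid Sy),\qquad p_\theta(u\mid S)\,h(S)=p_\theta(u\mid Sy)\,h(Su)\quad\text{if }Su\in\mathcal D.$$

The probabilities at $S$ sum to one, so

$$h(S)\ \ge\ p_\theta(\#\mid Sy)\,h(S)+\sum_{u:\,Su\in\mathcal D}p_\theta(u\mid Sy)\,h(Su).\tag{5}$$

The probabilities on the right also sum to one, because $p_\theta(u\mid Sy)=0$ when $Su\notin\mathcal D$.

Let $\phi=\max(1-h,0)$ and $\phi^*=\sup_{\mathcal D}\phi\le1$. By (5) and $\phi(Sy)=0$,

$$\phi(S)\le p_\theta(\#\mid Sy)\,\phi^*+\sum_{u\ne y:\,Su\in\mathcal D}p_\theta(u\mid Sy)\,\phi(Su).\tag{6}$$

Iterate (6) $n$ times. The remainder is at most the probability that the speaker, started at $Sy$, has not stopped after $n$ steps. This tends to zero. Hence

$$\phi(S)\le\phi^*\cdot\Pr[\text{the speaker, started at }Sy,\text{ stops before saying }y].$$

At any live $T\subseteq⟦y⟧$ we have $e^{V(T)}\ge q(\#)$, since $p_\theta(\#\mid T)\le1$. Therefore

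$$\frac{p_\theta(y\mid T)}{p_\theta(\#\mid T)}=\frac{q(y)\,e^{\beta V(T)}}{q(\#)}\ \ge\ q(y)\,q(\#)^{\beta-1}=:\rho>0.$$

Summing over histories, saying $y$ first is at least $\rho$ times as likely as stopping first. So $\phi^*\le\phi^*/(1+\rho)$, and $\phi^*=0$. Thus $h\ge1$, which is the claimed inequality.

If $U$ is real-valued and bounded, every proposition is live, so (5) is an equality. Then $\phi=|1-h|$ is bounded and satisfies (6). The same argument gives $h=1$. ∎

**Proof of Theorem 2.** Write $S=⟦zx⟧$. When $Sy$ is live,

$$p_\theta(zxya\,y^j)=p_\theta(zxy)\,p_\theta(a\mid Sy)\,p_\theta(y\mid Sy)^j.$$

By the binomial theorem, the $n$th inner sum in $R$ equals

$$\mathbb E_\theta\sum_zp_\theta(zxy)\,p_\theta(a\mid Sy)\,\big(1-p_\theta(y\mid Sy)\big)^n\ \ge0.$$

Summing the geometric series by monotone convergence and applying (4),

$$R(x,y)=\mathbb E_\theta\sum_z\frac{q(a)}{q(y)}\,p_\theta(zxy).\tag{7}$$

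Suppose $\Delta=0$. By Lemma 1, almost every speaker meets the hypothesis of Lemma 2. For such a speaker and every live $S\subseteq⟦x⟧$,

$$\frac{q(a)}{q(y)}\,p_\theta(y\mid S)=p_\theta(a\mid S)\,e^{U(Sy)-U(S)}.$$

Indeed, this follows from (2) and $V(Sy)=V(S)$ if $Sy$ is live, and both sides are zero otherwise. Substituting into (7),

$$N(xa)-R(x,y)=\mathbb E_\theta\sum_{z:\,S\text{ live}}p_\theta(zxa)\,\big(1-e^{U(Sy)-U(S)}\big).\tag{8}$$

By Lemma 2, every term is nonnegative.

If also $R=N(xa)$, every term vanishes for almost every speaker. So for live $S\subseteq⟦x⟧$ we have $U(Sy)=U(S)$, and then $V(Sy)=V(S)$ by Lemma 2. If $S$ is not live, neither is $Sy$, and both equalities are automatic. Hence $y$ is idle after $x$.

Conversely, if $y$ is idle after $x$, then (4) and Lemma 1 give $\Delta=0$. Equation (8) then gives $R=N(xa)$. ∎

**Proof of Corollary 2.1.** Take $a=x$. Since $N(x)>0$, also $N(xx)>0$. If $N(xy)=0$, then $R=0$ and (3) fails. Otherwise (4) gives $N(xyx)/N(xyy)=q(x)/q(y)$, so (7) becomes $R=N(xy)N(xyx)/N(xyy)$. This proves the first claim. For myopic speakers, $N(uu)=N(u\#)\,q(u)/q(\#)$ for every sentence $u$. Applying this to $x$ and $y$ proves the second. ∎

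**Proof of Corollary 2.2.** The forward implications follow from Theorem 2, together with the fact that an entailed sentence has positive probability at any live proposition. The converse in (a) is Lemma 1 followed by the last claim of Lemma 2.

For the converse in (b), $N(xy)>0$ implies that a positive fraction of speakers believe a world in $⟦xy⟧$. For almost all of them, Lemma 2 gives $-\alpha\log\pi(⟦xy⟧)\le-\alpha\log\pi(⟦x⟧)$. Since $\pi$ is positive, $⟦xy⟧=⟦x⟧$. ∎

**Proof of Proposition 1.** Write $z\sim z'$ if, for every text $v$, almost every speaker assigns the same $U$ and $V$ to $⟦vz⟧$ and $⟦vz'⟧$. This equivalence respects concatenation and identifies texts with equal denotations. Moreover, $y$ is idle after $x$ exactly when $xy\sim x$.

Take $\mathcal X^*$ as the new set of worlds, and set $⟦u⟧'=\{w:wu\sim w\}$. Then $⟦z⟧'=\{w:wz\sim w\}$. One inclusion follows by appending sentences one at a time. For the other, if $wz\sim w$ and $u$ occurs in $z$, then $wu\sim wzu\sim wz\sim w$.

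Since $z\in⟦z⟧'$, it follows that $⟦z⟧'\subseteq⟦z'⟧'$ if and only if $zz'\sim z$. So the new entailment relation is idleness, and $⟦z⟧'=⟦z'⟧'$ if and only if $z\sim z'$. By countability, outside a single null set of speakers, $U$ and $V$ are well defined on the new propositions. They give the same probabilities in (2). ∎

## C Proofs for Learning Bounds

For a speaker in a regular population, put $f=e^U$. On live propositions, define

$$Z(S)=q_\#f(S)+\sum_{u\in\mathcal X}q(u)f(Su),\qquad\nu(S)=Z(S)/f(S).$$

Then $p_\theta(u\mid S)=q(u)f(Su)/Z(S)$, and regularity says that $\nu\le1$.

### C.1 Upper Bound

Let $B=N(xy)-\kappa^{-1}N(x\#)$. We first prove a stable form of Theorem 2.

**Lemma 3** *For every regular population and every integer $k\ge1$,*

$$\mu(x,y)\le|B|+\frac{2(1-q_y)^k}{q_\#}+\frac{4k}{q_x^2(1-q_\#)^k}\sqrt{\frac{\Delta}{q_\#}}.$$

*Proof.* Fix a speaker. All functions below are defined on live propositions and extended by zero. Set

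$$g(S)=f(Sy),\qquad\psi=\max(g-f,0),\qquad\eta(S)=|\nu(S)-\nu(Sy)|\,g(S).$$

*Step 1: a pointwise bound.* Define the order-preserving linear operator

$$TF(S)=\sum_{u\in\mathcal X}q(u)F(Su)+(1-\nu(S))F(S),$$

and let $T_0$ be the same operator without the term $u=y$. The definition of $Z$ gives

$$Tf=(1-q_\#)f,\qquad|Tg-(1-q_\#)g|\le\eta.$$

Since $\psi(Sy)=0$ and $g(Sy)=g(S)$, it follows that

$$(1-q_\#)\psi\le T_0\psi+\eta,\qquad T_0g\le(1-q_\#-q_y)g+\eta.$$

Put $H=T_0/(1-q_\#)$ and $\eta'=\eta/(1-q_\#)$. Then $\psi\le H\psi+\eta'$ and $Hg\le(1-q_y)g+\eta'$. Iterating each inequality and using $\psi\le g$,

$$\psi\le H^kg+\sum_{j<k}H^j\eta',\qquad H^kg\le(1-q_y)^kg+\sum_{j<k}H^j\eta'.$$

Therefore

$$\psi\le(1-q_y)^kg+2(1-q_\#)^{-k}\sum_{j<k}T^j\eta.\tag{9}$$

*Step 2: summing over contexts.* Define two measures on live propositions,

$$m(S)=\sum_{z:\,⟦z⟧=S}\frac{p_\theta(z)}{Z(S)},\qquad m_x(S)=\sum_{z:\,⟦zx⟧=S}\frac{p_\theta(zx)}{Z(S)},$$

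and write $\langle m,F\rangle=\sum_Sm(S)F(S)$. For live $⟦zu⟧$ we have $p_\theta(z)q(u)/Z(⟦z⟧)=p_\theta(zu)/f(⟦zu⟧)$. So for $F\ge0$, the first term of $TF$ contributes at most $\langle m,\nu F\rangle$ to $\langle m,TF\rangle$. Hence $\langle m,TF\rangle\le\langle m,F\rangle$.

For live $S\subseteq⟦x⟧$ we have $p_\theta(x\mid S)=q_x/\nu(S)\ge q_x$, and so $q_xm(S)\le m_x(S)\le m(S)$. Let $\eta_x$ equal $\eta$ on these propositions and zero elsewhere. The measure $m_x$ is supported on them, and there $T^j\eta=T^j\eta_x$. Thus

$$\langle m_x,T^j\eta\rangle\le\langle m,T^j\eta_x\rangle\le\langle m,\eta_x\rangle\le q_x^{-1}\langle m_x,\eta\rangle.\tag{10}$$

*Step 3: averaging over speakers.* From the definitions,

$$q_y\,\mathbb E\langle m_x,g\rangle=N(xy)\le1/q_\#,\qquad\mu(x,y)=2q_y\,\mathbb E\langle m_x,\psi\rangle-B.$$

Since $\nu\le1$, we have $|\nu(S)-\nu(Sy)|\le|p_\theta(x\mid S)-p_\theta(x\mid Sy)|/q_x$ whenever $S\subseteq⟦x⟧$ and $Sy$ is live. By Cauchy–Schwarz and Lemma 1,

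$$q_y\,\mathbb E\langle m_x,\eta\rangle\le q_x^{-1}\sqrt{N(xy)\,\Delta}.$$

Combining these with (9) and (10) proves the lemma. ∎

Now let $L=8/(q_\#\delta)$ and $k=\lceil(\log L)/q_y\rceil$. The middle term in Lemma 3 is at most $\delta/4$. Also $k\le L/q_y$ and $(1-q_\#)^{-k}\le2L^{2\kappa}$. So if $\mu\ge\delta$, then either $|B|\ge\delta/4$ or

$$\Delta\ge\gamma:=q_\#\left(\frac{q_x^2q_y\delta}{16L^{1+2\kappa}}\right)^2.$$

In both cases $\max(|B|,\Delta)\ge\gamma$. If $\mu=0$, then $B=\Delta=0$.

Each of $B$ and $\Delta$ is the mean of a statistic bounded in absolute value by $2|z|+1/q_\#$ on the text $z$. Text length is dominated by a geometric variable with parameter $q_\#$, so both statistics have variance $O(q_\#^{-2})$. By Chebyshev's inequality,

$$O(q_\#^{-2}\gamma^{-2})=O(q_x^{-8}q_y^{-4}L^{8+8\kappa})$$

texts estimate both within $\gamma/3$ with probability at least $3/4$. Thresholding the larger absolute estimate at $\gamma/2$ gives the test. ∎

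### C.2 Lower Bound

We mix two Doob transforms of an i.i.d. speaker so that their deviations cancel on all short texts. Put

$$r=\tfrac12-q_x-q_y-q_\#\ge\tfrac14,\qquad d_0=\frac{\delta}{4q_xq_y}\le\tfrac18,\qquad J=\Big\lfloor\frac r{2q_y}\log\frac1{3d_0}\Big\rfloor\ge1.$$

Let $\mathcal X=\{x,y,u_1,\dots,u_{2J}\}$ with $q(u_i)=r/(2J)$. All the weights together sum to $1/2$.

In the first population, every sentence is a tautology. Its distribution $p_0$ draws each symbol $u$ independently with probability $2q(u)$, and $\mu=0$.

In the second, $x$ is a tautology and the other sentences are logically independent. Define

$$d_{j+1}=d_j\Big(1+\frac{2Jq_y}{r(2J-j)}\Big)\quad(j<J),\qquad d_j=d_J\quad(j>J).$$

Each factor is at most $e^{2q_y/r}$, so every $d_j\le1/3$. There are two speakers, with probabilities $(1\pm d_0)/2$. They have $f_\pm=1$ once $y$ has been said. Before that, $f_\pm=1\pm d_j$, where $j$ counts the distinct $u_i$ said so far. This population is regular because $Z\le2/3\le f_\pm$.

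Call a proposition *late* if $y$ has not been said and $j\ge J$. At every other proposition, $Z=f_\pm/2$. This is immediate after $y$. Before $y$, it follows from

$$Z-\tfrac12f_\pm=\mp q_yd_j\pm\frac{r(2J-j)}{2J}(d_{j+1}-d_j)=0.$$

So a complete text that never visits a late proposition has probability $p_0(z\#)f_\pm(⟦z⟧)/(1\pm d_0)$ under the two speakers. Since $f_++f_-=2$, its probability under the mixture is exactly $p_0(z\#)$. The total variation distance between the populations is therefore at most

$$\Pr_{p_0}[\text{a late proposition is visited}]\le\Big(\frac r{r+q_y+q_\#}\Big)^J\le e^{-2J(q_y+q_\#)}\le2\Big(\frac\delta{q_xq_y}\Big)^{(1+\kappa)/4}.$$

The last step uses $J\ge\frac1{8q_y}\log\frac1{3d_0}-1$.

In the second population, the empty context alone contributes $4q_xq_yd_0=\delta$ to $\mu$. A test with error at most $1/4$ requires total variation at least $1/2$ between the two distributions of $n$ texts. That distance is at most $n$ times the bound above, which proves the claim. ∎

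## D Proof That Trigrams Do Not Suffice

Let $\mathcal X=\{x,y,u\}$, $\mathcal W=\{1,\dots,5\}$, and $⟦u⟧=\{1\}$. We compare two semantics:

- Semantics I has $⟦x⟧=⟦y⟧=\{1,2\}$.
- Semantics II has $⟦x⟧=\{1,2,3\}$ and $⟦y⟧=\{1,2,4\}$.

For $r,s,t>0$, consider the myopic speaker for II with all weights $1$ and with $f=e^U$ given by

$$f(\mathcal W)=r,\qquad f(⟦x⟧)=f(⟦y⟧)=s,\qquad f(⟦xy⟧)=1,\qquad f(⟦u⟧)=t.$$

When $s=1$, this is also a speaker for I, with the same text distribution. Put

$$A=\frac s{2s+1+t},\qquad C=\frac1{2s+1+t},\qquad B=\frac1{3+t},\qquad G=\frac C{1-A}.$$

*Step 1: nine numbers determine the counts.* Pad each text with two start markers, and multiply the speaker's counts by $\sigma=1+(r+t)/(2s)$. The first symbol is then $\#$ with weight $r/(2s)$, $u$ with weight $t/(2s)$, and one of $x,y$ with weight $1$. Later choices before the first $u$ fall into four situations.

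| Situation | Scaled expected visits | Next symbol |
|---|---|---|
| After the first sentence | $1$ | same: $A$; other of $x,y$: $C$; $\#$: $A$; $u$: $1-2A-C$ |
| Later in the initial run | $A/(1-A)$ | as above |
| On first reaching $⟦xy⟧$ | $G$ | $x,y,\#$: $B$ each; $u$: $1-3B$ |
| Later at $⟦xy⟧$ | $2BG/(1-2B)$ | as above |

By the symmetry between $x$ and $y$, the distribution of the last two symbols in each row does not depend on $(r,s,t)$. In the last row it is uniform on $\{x,y\}^2$. After $u$, all four symbols are equally likely. So the scaled counts of strings of length at most three are a fixed linear function of the first-symbol weights and the products of visits and probabilities in the table. All of these are linear in

$$\Phi(r,s,t)=\Big(1,\ \frac rs,\ \frac ts,\ A,\ C,\ \frac A{1-A},\ G,\ GB,\ \frac{GB}{1-2B}\Big).$$

*Step 2: the vectors $\Phi(r,1,t)$ and $\partial_s\Phi(r,1,t)$ span $\mathbb R^9$.* At $s=1$ we have $A=C=B$ and $t=1/B-3$. The coordinates of $\Phi$ then span the same space as the six independent functions

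$$1,\quad r,\quad 1/B,\quad B,\quad 1/(1-B),\quad 1/(1-2B).$$

Hence the linear forms vanishing on every $\Phi(r,1,t)$ make up a three-dimensional space. A basis is

$$\Phi_4-\Phi_5=A-C,\qquad\Phi_6-\Phi_7=\frac{A-C}{1-A},\qquad\Phi_6-\Phi_4-\Phi_8=\frac{A^2-CB}{1-A}.$$

We have $A-C=(s-1)C$ and $A^2-CB=C^2\big(s^2-1-2(s-1)B\big)$. So the $s$-derivatives of the three forms at $s=1$ are $B$, $B/(1-B)$, and $2B^2$. These are linearly independent functions of $B$. No nonzero form therefore vanishes on all the vectors in question.

*Step 3: matching populations.* Choose finitely many points $(r_i,t_i)$, including $(4,3)$, whose vectors in Step 2 span $\mathbb R^9$. The map

$$(\omega_i,s_i)_i\mapsto\sum_i\omega_i\Phi(r_i,s_i,t_i)$$

has surjective derivative where all $\omega_i=s_i=1$. By the implicit function theorem, for small $\varepsilon>0$ there are positive $\omega_i,s_i$ with

$$\sum_i\Phi(r_i,1,t_i)=\varepsilon\,\Phi(4,2,3)+\sum_i\omega_i\Phi(r_i,s_i,t_i).$$

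Read the left side as a population for I and the right side as a population for II. Give each speaker mass proportional to its coefficient times $\sigma$. The total masses agree because $\sigma$ is linear in $\Phi$, so the counts agree by Step 1.

The speakers $(4,1,3)$ in I and $(4,2,3)$ in II give different utilities to any two strictly nested propositions. Both populations are therefore faithful. Finally, $x$ entails $y$ in I but not in II. ∎

## E Proofs for General Speakers

**Proof of Proposition 2.** For each speaker, let $p'_\theta$ be the myopic rational speaker with the same utility and the fixed weights $q(\cdot\mid x)$. It stops almost surely, because there are finitely many propositions. The two speakers make the same next choice after any text ending in $x$. So, with $S=⟦zx⟧$,

$$p_\theta(zx\,x^i\,yx\,x^j)=p_\theta(zxyx)\,p'_\theta(x\mid S)^i\,p'_\theta(x\mid Sy)^j.$$

Here $p_\theta(zxyx)>0$ exactly when $Sy$ is live. As in Lemma 1, the first equation of the proposition holds exactly when almost every $p'_\theta$ meets the hypothesis of Lemma 2.

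If $N(xy)>0$, then $N(xyxy)/N(xyxx)=q(y\mid x)/q(x\mid x)$. The second equation is then equivalent to

$$\mathbb E_\theta\sum_{z:\,S\text{ live}}p_\theta(zxx)\big(1-e^{U(Sy)-U(S)}\big)=0.$$

Under the first equation, Lemma 2 makes every term nonnegative. So the two equations force $U(Sy)=U(S)$. Conversely, if these utilities agree for all $S\subseteq⟦x⟧$, then $N(xy)>0$ and $p'_\theta(\cdot\mid S)=p'_\theta(\cdot\mid Sy)$ for all live such $S$. Both equations follow. ∎

**Proof of Proposition 3.** The function $\tilde U$ ignores both the order of sentences and occurrences of $a$. As in Lemma 1, the alternating sum equals

$$\mathbb E_\theta\sum_zp_\theta(zx^ky)\,\big(p_\theta(a\mid zx^k)-p_\theta(a\mid zx^ky)\big)^{2m}.$$

This is an integral against a finite measure. So $D_k$ is the essential supremum of the absolute difference, over speakers with $x,y\in\mathcal X_\theta$ and texts $z\in\mathcal X_\theta^*$. It is zero if such speakers have probability zero.

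For these speakers, let $U^*(z)=\mathbb E\,U(⟦x\tilde z⟧)$, and let $p^*_\theta$ use $U^*$ in place of $\tilde U$. Since $|\tilde U(zx^k)-U^*(z)|\le2M\epsilon^k$, the corresponding choice probabilities agree within a factor $e^{4M\epsilon^k}$. Hence

$$\lim_kD_k=\operatorname*{ess\,sup}_\theta\ \sup_z\,|p^*_\theta(a\mid z)-p^*_\theta(a\mid zy)|.$$

The stated condition on $U$ gives $U^*(zy)=U^*(z)$ for all $z$, so it makes this limit zero.

Conversely, suppose the limit is zero, and let $h(z)=e^{U^*(z)-U^*(zy)}$. For almost every such speaker, equality of the two probabilities gives

$$h(z)=\sum_{u\in\mathcal X_\theta\cup\{\#\}}p^*_\theta(u\mid zy)\,h(zu),$$

where $z\#$ is read as $z$. Thus $h$ is a bounded martingale along the chain with these transition probabilities, in which $\#$ is ignored.

At each step this chain says $y$ with probability at least $e^{-2M}q(y)/\sum_uq(u)$, so it says $y$ infinitely often. If $z$ contains $j$ copies of $y$, then $|\log h(z)|\le2M\epsilon^j$. The martingale therefore tends to $1$, and bounded convergence gives $h=1$ everywhere. Finally, for any $z\in\mathcal X_\theta^*$,

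$$0=\lim_{n\to\infty}\big(U^*(z^ny)-U^*(z^n)\big)=(1-\epsilon_\theta)\big(U(⟦zxy⟧)-U(⟦zx⟧)\big).\qquad∎$$

**Proof of Proposition 4.** (a) Any entailment relation on a finite language can be realized with finitely many worlds. Add a world in which every sentence is true, which changes no entailment. Fix shared weights with $\sum_{u\in\mathcal X}q(u)<1$, and extend $q$ multiplicatively to texts.

Give the believer of $w$ the Gricean utility $U_w$ with $\alpha=1$ and a common positive prior $\pi$. For $\beta=1$, the finite function

$$V_w(S)=\log\sum_zq(z\#)\,e^{U_w(S\cap⟦z⟧)-U_w(S)}$$

normalizes (2) at every live $S$. Telescoping gives

$$p_w(z\#)=q(z\#)\,e^{-V_w(\mathcal W)}\,\frac{\mathbf 1[w\in⟦z⟧]}{\pi(⟦z⟧)}.$$

Give $w$ population mass proportional to $\pi(w)e^{V_w(\mathcal W)}$. Every world has positive mass, so the population is faithful. Every $⟦z⟧$ is nonempty, so $p(z\#)\propto q(z\#)$. This distribution does not depend on the denotations.

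(b) Let $\mathcal X=\{x,y\}$, where $x$ is a tautology and $y$ is not. Before $y$ has been said, one speaker chooses $(x,y,\#)$ with probabilities $(\frac13,\frac12,\frac16)$ and another with probabilities $(\frac13,\frac16,\frac12)$. Afterwards both choose uniformly. Each complete text leaves the initial state exactly once, by saying $y$ or stopping. The equal mixture therefore draws all symbols uniformly and independently. A uniform speaker for whom both sentences are tautologies produces the same distribution. ∎
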